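\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\DeclareMathOperator{\proj}{proj}
\newcommand{\Rat}{\mathrm{Rat}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\Real}{\mathrm{RCSBR}^{\heartsuit}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\Out}{\textit{Out}}
\newcommand{\In}{\textit{In}}
\newcommand{\Stop}{\textit{Stop}}
\newcommand{\Go}{\textit{Go}}
\newcommand{\IA}{\textit{In-Across}}
\newcommand{\ID}{\textit{In-Down}}

\title{Beliefs as Types: A Short Proof of the Characterization of\\
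Strategic Behavior under Context Misalignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent For finite dynamic games with perfect recall, \citet{GZ} characterize
the behavior of ``real'' types under Rationality and Common Strong Belief in
Rationality (RCSBR) when the players' contexts may be misaligned. They argue by
reduction to a theorem of \citet{BF}. We prove both directions of all four cases
directly, in about a page and without that theorem. The solution concepts are
best-reply images of sets of first-order beliefs, and those beliefs can
themselves serve as types. The only game-theoretic result we quote is the
existence of the universal type structure, which the statement already
presupposes. We read the definition of a misaligned full strong best-reply set
as asking for one suitable justifying belief per strategy; the characterization
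is false if all justifying beliefs must be suitable. Under our reading the
original reduction has a gap, which the new proof avoids.
\end{abstract}

\section{Introduction}

\subsection{Motivation \& Results}

Suppose an analyst studies the following game, which \citet{GZ} take from
\citet{BF}. Ann chooses \Out, which pays each player $2$, or \In. After \In, Bob
chooses \Stop, which pays each player $1$, or \Go. After \Go, Ann chooses
\textit{Down} or \textit{Across}, which pay each player $0$ and $3$
respectively. The analyst wants a model of forward-induction reasoning whose only
prediction is $(\Out,\Go)$.

Three beliefs are enough. Ann expects \Stop. One version of Bob expects \Out{}
and, if surprised, expects \textit{Down}, so he plans to stop. A second version
expects \Out{} and, if surprised, expects \textit{Across}, so he plans to go on.
The analyst takes these three beliefs to be the types of her model. She declares
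that the second Bob is real and that the first exists only in Ann's mind.

This recipe works in every finite dynamic game with perfect recall, and it gives
a short proof of the main result of \citet{GZ}. That result, restated here as
Propositions~\ref{prop:1} and~\ref{prop:2}, concerns Rationality and Common
Strong Belief in Rationality (RCSBR). It describes the nonempty sets of strategy
profiles that real types can play under RCSBR, in four classes of models. The
descriptions use full strong best-reply sets (FSBRSs), their misaligned variant
(MFSBRSs), and the player-specific versions of both.

The proof starts by noting that the fullness clauses in these solution concepts
say just that a set of strategies is the best-reply image of a set of beliefs.
Two lemmas then do the work. In any type structure, the RCSBR behavior of
\emph{any} set of types is such an image (Lemma~\ref{lem:1}). Conversely, finite
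sets of beliefs that generate a nonempty FSBRS are the type sets of a structure
in which RCSBR is simply rationality (Lemma~\ref{lem:2}). Three parts of the
original argument disappear.
\begin{enumerate}[label=\arabic*),leftmargin=*]
\item \emph{The appeal to the aligned case.} \citet{GZ} invoke
\citet[Theorem~1]{BF} in both directions. Here the aligned case is the instance
of the two lemmas in which all types are real.

\item \emph{The search for the real types.} The original proof takes a structure
supplied by that theorem, selects real types by their behavior, and verifies two
inclusions. We choose the real beliefs before building the structure, so their
behavior is the desired set by construction. The order matters: one of those two
inclusions can fail (Section~\ref{sec:gap}).

\item \emph{Redundant types.} The statement is about hierarchies of beliefs,
whereas a structure with one type per strategy may contain several types with the
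same hierarchy. They must then be merged, and one must check that merging
preserves RCSBR. Our types already differ in their first-order beliefs.
\end{enumerate}
One point of interpretation is needed. The definition of an MFSBRS refers to a
justifying belief without quantifying over it. We ask for the existence of one
such belief, and Section~\ref{sec:reading} shows that the characterization
forces this choice.

\subsection{Related Literature}

The framework and both propositions are due to \citet{GZ}, whose separating type
structures extend the player-specific structures suggested by
\citet[Section~8.1]{BrF}. Strong belief and RCSBR come from \citet{BS02}, and the
universal type structure for conditional beliefs comes from \citet{BS99}.

The closest earlier proof is that of \citet[Theorem~1]{BF}, and we borrow from it
in two places. First, the calculation in Lemma~\ref{lem:1} is their argument that
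strong belief passes to countable intersections and to marginals; we apply it to
an arbitrary set of types. Second, Lemma~\ref{lem:2} lifts a belief about
strategies by attaching a justifying type to each strategy. They use this device
with types indexed by strategies. In static games it goes back at least to
\citet{BD}, and \citet[Section~1.1]{Zoble} describes a version for Polish
strategy spaces. Sets of justifying beliefs also underlie the link between FSBRSs
and directed rationalizability in \citet{BF}. Our contribution is to use these
sets as the type sets and their subsets as the real types. In particular, we need
no invariance result for structures that represent the same hierarchies, a
question studied for cautious belief by \citet{DeVito}.

\subsection{Synopsis}

Sections~\ref{sec:background} and~\ref{sec:derived} give the definitions.
Section~\ref{sec:char} states the characterization and the two lemmas.
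Section~\ref{sec:discussion} compares our conventions and argument with the
original ones, and the proofs do not depend on it. The proofs are in
Appendix~\ref{app:proofs}.

\section{Background Knowledge}
\label{sec:background}

\subsection{Games \& Beliefs}

Fix a finite dynamic game with perfect recall and, as in \citet{GZ}, no chance
moves. Player $i\in I$ has a set $H_i$ of information sets, a set $S_i$ of
reduced strategies, and a payoff function $u_i$ on $S:=\prod_j S_j$. A subscript
$-i$ denotes a product over $j\neq i$. We write $S_i(h)$ and $S_{-i}(h)$ for the
strategies of $i$ and the profiles of her opponents that allow $h$. Her
conditioning events are
\[
\cH_i:=\{S_{-i}\}\cup\{S_{-i}(h):h\in H_i\}.
\]

Let $Y$ be a metrizable space and $\mathcal{C}$ a finite family of nonempty
clopen subsets with $Y\in\mathcal{C}$. A \emph{conditional probability system}
(CPS) is a family $\nu=(\nu(\cdot|C))_{C\in\mathcal{C}}$ of Borel probability
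measures on $Y$ with $\nu(C|C)=1$ that obeys the chain rule:
$\nu(E|C)=\nu(E|B)\,\nu(B|C)$ whenever $E\subseteq B\subseteq C$, with $E$ Borel
and $B,C\in\mathcal{C}$. It \emph{strongly believes} a Borel set $E$ if
$E\neq\emptyset$ and $\nu(E|C)=1$ for every $C\in\mathcal{C}$ that meets $E$.

A \emph{first-order belief} of player $i$ is a CPS $\mu$ on $(S_{-i},\cH_i)$. A
strategy $s_i$ is a \emph{sequential best reply} to $\mu$ if, at each $h\in H_i$
that it allows, it maximizes expected payoff under $\mu(\cdot|S_{-i}(h))$ among
the strategies in $S_i(h)$. Let $\rho_i(\mu)$ be the set of such strategies. For
a set $D$ of first-order beliefs, let $\rho_i(D):=\bigcup_{\mu\in D}\rho_i(\mu)$.

\subsection{Solution Concepts}

Call $X\subseteq S_i$ \emph{full over} $E\subseteq S_{-i}$ if for each
$s_i\in X$ there is a first-order belief $\mu$ that strongly believes $E$ and
satisfies $s_i\in\rho_i(\mu)\subseteq X$. In these terms, the concepts of
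\citet{BF} and \citet{GZ} are as follows.

\begin{definition}[FSBRSs \& MFSBRSs]
\label{def:sets}
A product $F=\prod_j F_j\subseteq S$ is an \emph{FSBRS} if every $F_i$ is full
over $F_{-i}$. A product $M=\prod_j M_j$ is an \emph{MFSBRS} if, for some FSBRS
$F$, every $M_i$ is contained in $F_i$ and is full over $F_{-i}$.
\end{definition}

We denote the two families by $\cF$ and $\cM$. Both contain the empty set. Their
\emph{player-specific} versions are $\cF_i:=\{\proj_i F:F\in\cF\}$ and
$\cM_i:=\{\proj_i M:M\in\cM\}$.

\begin{remark}[Full Sets Are Images]
\label{rem:image}
A set $X$ is full over $E$ if and only if $X=\rho_i(D)$ for some set $D$ of
first-order beliefs that strongly believe $E$, and $D$ can then be taken finite.
Indeed, if $X$ is full over $E$, form $D$ by choosing one belief for each
$s_i\in X$. Conversely, each $s_i\in\rho_i(D)$ satisfies
$s_i\in\rho_i(\mu)\subseteq\rho_i(D)$ for some $\mu\in D$.
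\end{remark}

\begin{example}[Running Example]
In the game of the introduction, let $\alpha$ be Ann's belief that is initially
certain of \Stop, so that $\rho_a(\alpha)=\{\Out\}$. Let $\mu_p$ be Bob's belief
that is initially certain of \Out{} and gives probability $p$ to \IA{} after \In.
Then $\rho_b(\mu_p)$ is $\{\Stop\}$ for $p<1/3$, $\{\Stop,\Go\}$ for $p=1/3$, and
$\{\Go\}$ for $p>1/3$. Each $\mu_p$ strongly believes $\{\Out\}$, and $\alpha$
strongly believes $\{\Stop,\Go\}$. Hence
\[
F^\circ:=\{\Out\}\times\{\Stop,\Go\}\in\cF
\qquad\text{and}\qquad
M^\circ:=\{\Out\}\times\{\Go\}\in\cM .
\]
\end{example}

\subsection{Type Structures \& Interactive Epistemology}

A \emph{type structure} $\mathscr{T}=(T_j,\beta_j)_{j\in I}$ gives each player
$i$ a separable metrizable space $T_i$ and a continuous map $\beta_i$ from $T_i$
to the CPSs on $S_{-i}\times T_{-i}$ with conditioning events $C\times T_{-i}$,
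$C\in\cH_i$.\footnote{\citet{GZ} take type spaces to be compact. We do not need
this, and the structures we build are finite.} We shorten
$\beta_i(t_i)(\cdot|C\times T_{-i})$ to $\beta_i(t_i)(\cdot|C)$. Taking marginals
on $S_{-i}$ gives the first-order belief $f_i(t_i)$ of type $t_i$.

Let $\SB_i(E)$ be the set of pairs $(s_i,t_i)$ such that $\beta_i(t_i)$ strongly
believes $E$. Define
\[
R_i^0:=\Rat_i:=\{(s_i,t_i):s_i\in\rho_i(f_i(t_i))\},\qquad
R_i^{m+1}:=R_i^m\cap\SB_i(R_{-i}^m),\qquad
R_i^\infty:=\bigcap_{m\ge0}R_i^m .
\]
RCSBR is the event $\prod_j R_j^\infty$.\footnote{These sets are closed, so the
recursion is well defined. Continuity makes $\Rat_i$ closed, and $\SB_i$
preserves closedness because the probability measures concentrated on a closed
set form a weakly closed set.} For $A\subseteq T_i$, the behavior of the types in
$A$ under RCSBR is
\[
P_i(A):=\{s_i\in S_i:(s_i,t_i)\in R_i^\infty\text{ for some }t_i\in A\}.
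\]
We write $P_i^{\mathscr{T}}(A)$ when the structure has to be named.

Types are related to hierarchies of beliefs by the following standard result of
\citet[Section~2 and Proposition~3]{BS99}, in the version adopted by
\citet[Section~2.4]{GZ}. We use it only to rename types.

\begin{fact}[Universal Type Structure]
\label{fact:universal}
The hierarchies of conditional beliefs that satisfy coherency and common belief
in coherency form a type structure $(T_j^*,\beta_j^*)_{j\in I}$. For every finite
type structure, the maps $\varphi_i:T_i\to T_i^*$ that send types to their
hierarchies have this property: for all $t_i\in T_i$ and $C\in\cH_i$, the measure
$\beta_i^*(\varphi_i(t_i))(\cdot|C)$ is the image of $\beta_i(t_i)(\cdot|C)$
under $(s_{-i},t_{-i})\mapsto(s_{-i},\varphi_{-i}(t_{-i}))$.
\end{fact}

\section{Derived Objects}
\label{sec:derived}

\subsection{Separating Type Structures}

The notions in this section are those of \citet{GZ}. A \emph{state space} is a
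set $S\times\prod_j T_j$, where each $T_j\subseteq T_j^*$ is Borel. It is
\emph{belief-closed} if the support of $\beta_i^*(t_i)(\cdot|C)$ lies in
$S_{-i}\times T_{-i}$ for all $i\in I$, $t_i\in T_i$, and $C\in\cH_i$. In that
case, restricting the maps $\beta_j^*$ turns it into a type structure.

\begin{definition}[Separating Type Structures]
\label{def:separating}
Let $\widetilde{\Omega}=S\times\prod_j\tT_j$ be a state space. A
\emph{separating type structure for player $i$} is the type structure $\fT_i$ of
a belief-closed state space $S\times\prod_j T_j^i$ with $\tT_i\subseteq T_i^i$.
The types in $\tT_i$ are \emph{real} and those in $T_i^i\setminus\tT_i$ are
\emph{imaginary}. The structure is \emph{degenerate} if $T_i^i=\tT_i$. A profile
$(\fT_j)_{j\in I}$ is \emph{degenerate} if all its members are, and
\emph{common} if they all coincide.
\end{definition}

\subsection{Epistemic Events}

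\begin{definition}[Real RCSBR]
Given $\widetilde{\Omega}$ and $(\fT_j)_{j\in I}$, let
$\Real_i:=R_i^\infty\cap(S_i\times\tT_i)$, with $R_i^\infty$ computed in
$\fT_i$. \emph{Real RCSBR} is the event
$\Real:=\prod_j\Real_j$.\footnote{\citet{GZ} intersect the sets
$\proj_i\prod_jR_j^m$ instead of the sets $R_i^m$. The result is the same, since
$R_i^{m+1}\subseteq\proj_i\prod_jR_j^m\subseteq R_i^m$.}
\end{definition}

Thus the set to be characterized is
\begin{equation}
\label{eq:real}
\proj_S\Real=\prod_{j\in I}P_j^{\fT_j}(\tT_j).
\end{equation}

\section{Characterization}
\label{sec:char}

\begin{proposition}[\citealp{GZ}]
\label{prop:1}
Fix a state space and a profile of separating type structures for it. Then
$\proj_S\Real$ belongs to
\begin{enumerate}[label=\arabic*),itemsep=0pt]
\item $\prod_j\cM_j$ in all cases;
\item $\cM$ if the profile is common;
\item $\prod_j\cF_j$ if the profile is degenerate;
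\item $\cF$ if the profile is common and degenerate.
\end{enumerate}
\end{proposition}

Here $\prod_j\cM_j$ stands for the family of products $\prod_jM_j$ with
$M_j\in\cM_j$, and likewise for $\prod_j\cF_j$.

\begin{proposition}[\citealp{GZ}]
\label{prop:2}
Let $M=\prod_jM_j\subseteq S$ be nonempty. In each case below, there are a state
space and a profile of finite separating type structures for it such that
$\proj_S\Real=M$:
\begin{enumerate}[label=\arabic*),itemsep=0pt]
\item $M\in\prod_j\cM_j$;
\item $M\in\cM$, and then the profile can be taken common;
\item $M\in\prod_j\cF_j$, and then the profile can be taken degenerate;
\item $M\in\cF$, and then the profile can be taken common and degenerate.
\end{enumerate}
\end{proposition}

Each proposition follows from one lemma. Neither lemma mentions misalignment,
which enters only through the choice of the set $A$.

\begin{lemma}[From Types to Beliefs]
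\label{lem:1}
In any type structure, let $F_j:=P_j(T_j)$ for each $j$. Then $P_i(A)$ is full
over $F_{-i}$ for every $i\in I$ and every $A\subseteq T_i$.
\end{lemma}

\begin{lemma}[Beliefs as Types]
\label{lem:2}
For each $i$, let $D_i$ be a nonempty finite set of first-order beliefs, all of
which strongly believe $\prod_{j\neq i}\rho_j(D_j)$. Then there is a
belief-closed state space whose type sets can be identified with the sets $D_i$
in such a way that $P_i(A)=\rho_i(A)$ for every $i\in I$ and every
$A\subseteq D_i$.
\end{lemma}

\begin{example}[Continued]
The analyst of the introduction applies Lemma~\ref{lem:2} to $D_a=\{\alpha\}$ and
$D_b=\{\mu_0,\mu_1\}$. With $\alpha$ and $\mu_1$ real, her prediction is
$\rho_a(\alpha)\times\rho_b(\mu_1)=M^\circ$. With all three types real, it is
$F^\circ$.
\end{example}

\section{Discussion}
\label{sec:discussion}

\subsection{On the Definition of MFSBRSs}
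\label{sec:reading}

For each $s_i\in M_i$, \citet{GZ} require $\rho_i(\mu)\subseteq M_i$, where $\mu$
denotes a belief that justifies $s_i$ within $F$; that is, $s_i\in\rho_i(\mu)$
and $\mu$ strongly believes $F_{-i}$. Definition~\ref{def:sets} asks for the
inclusion to hold for some such $\mu$. Asking for it to hold for all of them, or
for one fixed in advance, gives a subfamily of $\cM$.
Proposition~\ref{prop:2} covers any such subfamily. It also shows that
Proposition~\ref{prop:1}(2) fails for a subfamily that omits a nonempty member of
$\cM$.

Asking for the inclusion for all justifying beliefs does omit $M^\circ$, which
\citet{GZ} list as an MFSBRS. An FSBRS containing $M^\circ$ must allow \Stop{} in
order to justify \Out. It excludes \ID, which is never a sequential best reply,
and so it must also exclude \IA{} in order to justify \Stop. It is therefore
$F^\circ$. Within $F^\circ$, the belief $\mu_{1/3}$ justifies \Go{} but has
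\Stop{} as a best reply too.

\subsection{On the Reduction to the Aligned Case}
\label{sec:gap}

To realize an MFSBRS $M$ with associated FSBRS $F$, the original proof takes a
finite structure in which RCSBR projects onto $F$. It declares a type of player
$i$ real when that type has a best reply in $M_i$. This need not give $M$. Apply
Lemma~\ref{lem:2} to $D_a=\{\alpha\}$ and $D_b=\{\mu_{1/3}\}$. In the resulting
structure RCSBR projects onto $F^\circ$, but Bob has only one type, and both
\Stop{} and \Go{} satisfy RCSBR for that type. No choice of real types yields
$M^\circ$. The structure must therefore be built with $M$ in view, and the
statement of \citet[Theorem~1]{BF} does not provide this.

\subsection{On Strong Belief at the Initial History}

We always count $S_{-i}$ among the events at which strong belief is tested.
\citet{GZ} do so in their strong belief operator and in their example of
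non-monotonicity, but their definition for first-order beliefs mentions only
$H_i$. The two conventions give the same families $\cF$ and $\cM$.

To see this, suppose $\mu$ passes the test for a nonempty set $E$ at every
$h\in H_i$, and pick $e\in E$. As $h$ ranges over the information sets at which
$i$ moves for the first time, the sets $S_{-i}(h)$ are pairwise disjoint. By
perfect recall, each $S_{-i}(h')$ with $h'\in H_i$ lies in one of them. If $e$
belongs to one of them, say $C$, replace $\mu(\cdot|S_{-i})$ by $\mu(\cdot|C)$.
Otherwise, replace it by the point mass at $e$. The chain rule survives, because
each $S_{-i}(h')$ either lies in $C$ or is null for the new measure. The beliefs
at the sets in $H_i$, and hence the best replies, are unchanged, and the new CPS
strongly believes $E$ in our sense.

\appendix
\section*{Appendix}

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
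Let $U_i$ be the set of types $t_i$ such that $\beta_i(t_i)$ strongly believes
$R_{-i}^m$ for all $m\ge0$. The recursion gives
$R_i^\infty=\Rat_i\cap(S_i\times U_i)$, so
\[
P_i(A)=\rho_i\bigl(f_i(A\cap U_i)\bigr).
\]
By Remark~\ref{rem:image}, it suffices to show that $f_i(t_i)$ strongly believes
$F_{-i}=\proj_{S_{-i}}R_{-i}^\infty$ for each $t_i\in U_i$.

Let $C\in\cH_i$ either equal $S_{-i}$ or meet $F_{-i}$. Then $C\times T_{-i}$
meets every $R_{-i}^m$: in the first case because strongly believed sets are
nonempty, and in the second because it meets $R_{-i}^\infty$. So
$\beta_i(t_i)(\cdot|C)$ gives probability one to every $R_{-i}^m$, and hence to
their intersection $R_{-i}^\infty\subseteq F_{-i}\times T_{-i}$. Thus
$f_i(t_i)(F_{-i}|C)=1$. The case $C=S_{-i}$ also shows that
$F_{-i}\neq\emptyset$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:2}]
Put $T_j:=D_j$ and $F_j:=\rho_j(D_j)$. Choose maps $\tau_j:S_j\to D_j$ such that
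$s_j\in\rho_j(\tau_j(s_j))$ whenever $s_j\in F_j$. Let
$g_i(s_{-i}):=(s_{-i},\tau_{-i}(s_{-i}))$, and define
\[
\beta_i(\mu)(E|C):=\mu\bigl(g_i^{-1}(E)\,\big|\,C\bigr)
\qquad\text{for }\mu\in D_i,\ E\subseteq S_{-i}\times D_{-i},\ C\in\cH_i .
\]
Preimages preserve inclusions, and $g_i^{-1}(B\times D_{-i})=B$ for every
$B\subseteq S_{-i}$. So $\beta_i(\mu)$ inherits the CPS axioms from $\mu$, and
$f_i(\mu)=\mu$. Therefore $\Rat_j=\{(s_j,\mu):s_j\in\rho_j(\mu)\}$ for each $j$,
and the choice of the maps $\tau_j$ gives
\[
\proj_{S_{-i}}\Rat_{-i}=F_{-i}=g_i^{-1}(\Rat_{-i}).
\]
By the first equality, $C\times D_{-i}$ meets $\Rat_{-i}$ exactly when $C$ meets
$F_{-i}$. By the second, $\beta_i(\mu)(\Rat_{-i}|C)=\mu(F_{-i}|C)$. Since $\mu$
strongly believes $F_{-i}$, it follows that $\beta_i(\mu)$ strongly believes
$\Rat_{-i}$. Hence $R_i^1=R_i^0$ for all $i$, and the recursion is constant. So
$R_i^\infty=\Rat_i$, which gives $P_i(A)=\rho_i(A)$.

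Finally, by Fact~\ref{fact:universal}, the hierarchy $\varphi_i(\mu)$ has
first-order belief $\mu$, so $\varphi_i$ is injective. The same fact then says
that the finite state space $S\times\prod_j\varphi_j(D_j)$ is belief-closed, and
that its type structure is the one above with each $\mu$ renamed
$\varphi_i(\mu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Take any type structure and any sets $A_j\subseteq T_j$. By Lemma~\ref{lem:1} and
the inclusions $P_j(A_j)\subseteq P_j(T_j)$,
\begin{equation}
\label{eq:members}
F:=\prod_jP_j(T_j)\in\cF
\qquad\text{and}\qquad
\prod_jP_j(A_j)\in\cM .
\end{equation}
Together with \eqref{eq:real}, this proves Parts (2) and (4).

By \eqref{eq:members}, the set $P_i(A_i)\times F_{-i}$ belongs to $\cM$, and to
$\cF$ if $A_i=T_i$. Its projection on $S_i$ is $P_i(A_i)$. This holds even if
$F_{-i}=\emptyset$, since only the empty set is full over $\emptyset$. So
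$P_i(A_i)\in\cM_i$ and $P_i(T_i)\in\cF_i$. Applying this in each $\fT_i$ with
$A_i=\tT_i$ proves Parts (1) and (3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
For Part (2), let $F$ be an FSBRS associated with $M$. By Remark~\ref{rem:image},
there are finite sets $K_i$ and $L_i$ of first-order beliefs that strongly
believe $F_{-i}$, with $\rho_i(K_i)=M_i$ and $\rho_i(L_i)=F_i$. Put
$D_i:=K_i\cup L_i$. Then $\rho_i(D_i)=M_i\cup F_i=F_i\neq\emptyset$, so
Lemma~\ref{lem:2} applies. Give every player the resulting structure and set
$\tT_i:=K_i$. By \eqref{eq:real},
\[
\proj_S\Real=\prod_j\rho_j(K_j)=M .
\]
For Part (4), do the same with $F=M$ and $L_i=K_i$, so that all types are real.

For Parts (1) and (3), choose for each $i$ a set $M^i$ in $\cM$, respectively in
$\cF$, with $\proj_iM^i=M_i$. It is nonempty, so the construction above applies
to it. Let $\fT_i$ be the structure obtained and $\tT_i$ the set of player $i$'s
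real types in it. Then $P_i^{\fT_i}(\tT_i)=M_i$.
Definition~\ref{def:separating} relates $\fT_i$ to the state space only through
$\tT_i$. Hence $(\fT_j)_{j\in I}$ is a profile of finite separating type
structures for $S\times\prod_j\tT_j$, degenerate in Part (3), and
\eqref{eq:real} gives $\proj_S\Real=M$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Battigalli \& Friedenberg(2012)]{BF}
Battigalli, P., \& A. Friedenberg (2012).
Forward induction reasoning revisited.
\emph{Theoretical Economics} 7, 57--98.

\bibitem[Battigalli \& Siniscalchi(1999)]{BS99}
Battigalli, P., \& M. Siniscalchi (1999).
Hierarchies of conditional beliefs and interactive epistemology in dynamic games.
\emph{Journal of Economic Theory} 88, 188--230.

\bibitem[Battigalli \& Siniscalchi(2002)]{BS02}
Battigalli, P., \& M. Siniscalchi (2002).
Strong belief and forward induction reasoning.
\emph{Journal of Economic Theory} 106, 356--391.

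\bibitem[Brandenburger \& Dekel(1987)]{BD}
Brandenburger, A., \& E. Dekel (1987).
Rationalizability and correlated equilibria.
\emph{Econometrica} 55, 1391--1402.

\bibitem[Brandenburger \& Friedenberg(2010)]{BrF}
Brandenburger, A., \& A. Friedenberg (2010).
Self-admissible sets.
\emph{Journal of Economic Theory} 145, 785--811.

\bibitem[De Vito(2022)]{DeVito}
De Vito, N. (2022).
Invariance and hierarchy-equivalence.
arXiv:2209.01926.

\bibitem[Guarino \& Ziegler(2022)]{GZ}
Guarino, P., \& G. Ziegler (2022).
Strategic behavior under context misalignment.
arXiv preprint, May 2022.

\bibitem[Zoble(2026)]{Zoble}
Zoble, S. (2026).
The epistemic representation principle.
arXiv:2612.41186.

\end{thebibliography}

\end{document}
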